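# The Limit of Neighbor-Guided Candidate Label Reconstruction for Noisy Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy partial label learning (NPLL), each sample carries a set of candidate labels that may miss its true label. Recent methods consult the neighbors of a sample to detect such misses and to shorten the sets. We determine how far this can go when the neighbor graph is a sparse stochastic block model on $n$ samples. First, belief propagation is optimal among all polynomial estimators of degree $o(n^{1/13})$, for any number of classes and all but countably many mean degrees. This gives the exact low-degree error in sparse block models with side information, where earlier lower bounds located only thresholds. Second, with many classes and enough same-class neighbors, reconstruction has a sharp threshold, given explicitly by the noise rate, the ambiguity level and the quality of the graph. Below it, low-degree rules cannot detect noisy samples and must keep a constant fraction of all labels. Above it, a linear-time algorithm reduces 99% of the candidate sets to the true label alone.

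## 1 Introduction

Partial label learning (PLL) trains a classifier from samples that are each given a candidate label set (CLS) containing the true label (Cour et al., 2011). In NPLL, the CLS of a **normal sample** contains the true label and that of a **noisy sample** does not (Lv et al., 2024).

Peng et al. (2025) bound the excess risk of NPLL by a quantity that grows with $1-(1-\epsilon)/\alpha$, where $\epsilon$ is the noise rate and $\alpha$ is the mean CLS size. They lower both parameters by repeatedly comparing each CLS with a pseudo-label computed from neighboring samples. Their bound explains why this is desirable, but it leaves two questions open. **When can neighbors improve the candidate sets, and what is the best result that an efficient method can reach?**

We study these questions on a graph of constant mean degree in which a neighbor shares the label of a sample only some of the time. Statistical physics predicts that belief propagation is the best efficient algorithm on such graphs, even when exhaustive search does much better (Decelle et al., 2011; Zhang et al., 2014). Low-degree polynomials are the standard model for testing such predictions. Optimality in that model was recently proved for approximate message passing, the dense counterpart of belief propagation (Li, 2026; Fu et al., 2026). On a sparse graph the messages are not Gaussian, and their fixed point is an entire distribution. To our knowledge, the sparse statement was open. Our contributions are as follows.

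- We prove that belief propagation attains the low-degree minimum mean squared error in sparse block models with side information. Thresholding its output is therefore the optimal low-degree way to separate noisy samples and to reconstruct the CLS.

- We find the threshold for reconstruction with many classes. For short candidate sets, it depends on the annotations through $(1-\epsilon)^2/\alpha$.

- We give an algorithm that succeeds above the threshold in $O(\log\log C)$ rounds, where $C$ is the number of classes. Below the threshold, exhaustive search still achieves constant accuracy, so the obstacle is not a lack of information.

## 2 Problem Setup

**Data.** The true labels $y_1,\dots,y_n$ are independent with law $\pi$, the uniform distribution on $\{1,\dots,C\}$. The CLS $Y_i$ contains $y_i$ with probability $1-\epsilon$ and each other label with probability $\eta$, all independently. We assume $0<\eta<1-\epsilon\le1$. A normal sample has mean CLS size $\alpha=1+(C-1)\eta$. Let $W(Y\mid c)$ be the law of a CLS given the label $c$.

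Given the labels and the CLSs, samples $i$ and $j$ are neighbors independently with probability
$$p_{ij}=\frac Kn\,w(y_i,y_j),\qquad w(a,b)=1-\theta+\theta C\,\mathbb 1[a=b],\qquad 0<\theta<1.$$
Thus a sample has about $K$ neighbors. Each copies its label with probability $\theta$ and otherwise has a uniform label. The learner sees the adjacency matrix $A$ and all the CLSs. Write $N_i$ for the neighbors of $i$. All parameters are fixed as $n\to\infty$, and by symmetry we evaluate the output at sample 1.

**Estimators.** Let $\mathcal P_D$ be the space of polynomials of degree at most $D$ in the entries of $A$, whose coefficients are arbitrary functions of $Y_1,\dots,Y_n$. Throughout,
$$D\to\infty,\qquad D=o(n^{1/13}).$$
A rule with finitely many possible outputs is a **low-degree rule** if the indicator of each output is within $o(1)$ of $\mathcal P_D$ in $L^2$. The space $\mathcal P_D$ contains the result of $D$ steps of power iteration and all counts of subgraphs with at most $D$ edges. Every rule that reads a neighborhood of bounded radius is a low-degree rule (Lemma 4).

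**Belief propagation.** Start from $q^0_{i\to j}(c)\propto\pi(c)W(Y_i\mid c)$ and iterate
$$q^{t+1}_{i\to j}(c)\ \propto\ \pi(c)\,W(Y_i\mid c)\prod_{l\in N_i\setminus\{j\}}(w\,q^t_{l\to i})(c).\tag{1}$$
The pseudo-label $q_i^{t+1}$ is defined in the same way, with the product over all of $N_i$.

The neighborhood of a sample converges in law to a random tree, by the standard coupling (Mossel et al., 2015). The root has label $y\sim\pi$. Every vertex has a CLS and $\mathrm{Poisson}(K)$ children, and a child of a vertex labeled $a$ has label $b$ with probability $\pi(b)w(a,b)$.

Let $\tau$ record the shape of this tree and its CLSs, and let $Y$ be the CLS of the root. Then $q_1^t$ converges in law to the posterior $q(\tau)=\mathbb P(y=\cdot\mid\tau)$ as $n\to\infty$ and then $t\to\infty$. For a target $\varphi(y,Y)$, define
$$\Phi(K)=\mathbb E\|q(\tau)\|^2,\qquad \mathcal R_K(\varphi)=\mathbb E\big(\varphi-\mathbb E[\varphi\mid\tau]\big)^2 .$$
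Deleting children at random shows that $\Phi$ is nondecreasing in $K$ and that $\mathcal R_K$ is nonincreasing.

## 3 Theoretical Analysis

**Theorem 1.** *For every target $\varphi$, let $\mathrm{MMSE}_D=\inf_{f\in\mathcal P_D}\mathbb E(\varphi(y_1,Y_1)-f)^2$. Then*
$$\lim_{K'\downarrow K}\mathcal R_{K'}(\varphi)\ \le\ \liminf_{n\to\infty}\mathrm{MMSE}_D\ \le\ \limsup_{n\to\infty}\mathrm{MMSE}_D\ \le\ \mathcal R_K(\varphi).$$
*In particular, $\mathrm{MMSE}_D\to\mathcal R_K(\varphi)$ for all but countably many $K$. The same holds in every block model such that:*

1. *$\pi$ has full support, and $w$ is symmetric, entrywise positive and invertible, with $w\pi=\mathbf 1$;*
2. *$W$ is a finite channel with linearly independent rows, and some output $Y_*$ has positive probability under every label.*

The proof is in Appendix A.1. The NPLL model meets both conditions. Take $Y_*$ to be the full label set, and note that the matrix $\mathbb P(c\in Y\mid y=a)$ is invertible. The general form also covers structured confusion between classes, and block models with an arbitrarily small fraction of revealed labels.

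The theorem extends from squared error to decisions.

**Corollary 1.** *Suppose $\Phi$ is continuous at $K$, and let $\mathcal L(a,y,Y)$ be a loss on a finite set of outputs $a$. The smallest limiting risk of low-degree rules is*
$$\mathbb E\min_a\sum_c q(\tau)_c\,\mathcal L(a,c,Y).$$
*Choosing the best output under $q_1^t$ approaches this value as $t\to\infty$.*

For the loss $|\widehat Y|-\beta\,\mathbb 1[y\in\widehat Y]$, the optimal reconstruction is therefore $\{c:q_1^t(c)>1/\beta\}$. This is the thresholding form used by Peng et al. (2025), and Corollary 1 identifies the pseudo-label that makes it optimal.

We next ask when this optimum is useful. Define
$$\kappa=K\theta^2,\qquad \chi=\frac{(1-\epsilon-\eta)^2}{\eta(1-\eta)},$$
and let $\kappa_c\in(0,1)$ be the unique solution of
$$\kappa_c\,e^{1-\kappa_c}(1+\chi)=1.\tag{2}$$

**Theorem 2.** *Fix $K,\theta,\epsilon,\eta$.*

*(a) Suppose $\kappa<\kappa_c$. For every $C$, a low-degree rule that outputs a set $\widehat Y$ with $\epsilon'=\mathbb P(y_1\notin\widehat Y)$ and $\alpha'=\mathbb E|\widehat Y|$ satisfies*
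$$(1-\epsilon')^2\le\frac{\alpha'}{\kappa_cC}+o(1).$$
*Moreover, for $\varphi=\mathbb 1[y\notin Y]$, the value $\liminf_n\mathrm{MMSE}_D$ tends to $\epsilon(1-\epsilon)$ as $C\to\infty$. This is the error of the constant predictor.*

*(b) Suppose $\kappa>\kappa_c$ and $K\theta(1-\epsilon)\ge e^2$. There is a $t$ such that, for all large $C$, the output of Algorithm 1 satisfies*
$$\lim_n\mathbb P(\widehat Y_1=\{y_1\})\ge0.99,\qquad \lim_n\mathbb E\big|\widehat Y_1\setminus\{y_1\}\big|\le 2K^2/C .$$

*(c) Suppose $K\theta\ge e^2$. Whatever the value of $\kappa$, there is a $c_0>0$ such that, for all large $C$, an exponential-time estimator has limiting accuracy at least $c_0$.*

The proof is in Appendices A.3–A.5. **As $\kappa$ crosses $\kappa_c$, the CLS size needed to retain the true label falls from order $C$ to one.**

For large $C$ and small $\eta$, the condition $\kappa>\kappa_c$ becomes
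$$K\theta^2\cdot\frac{C(1-\epsilon)^2}{\alpha}>\frac1e .$$
Halving the fraction of normal samples therefore costs as much as quadrupling the CLS size. At the other extreme, $\kappa_c\to1$ as $\chi\to0$, which is the Kesten–Stigum threshold for unsupervised clustering.

**Remark.** Part (b) needs some lower bound on $K\theta$. If $K\theta\le1$, only finitely many vertices inherit the label of the root by copying. A positive fraction of all labels have the same membership pattern in their CLSs as the true one. Hence $\Phi\to0$ as $C\to\infty$, whatever $\chi$ is.

## 4 Proposed Method

The algorithm behind Theorem 2(b) has three stages. Define
$$\lambda_i(c)=\begin{cases}(1-\epsilon)/\eta,&c\in Y_i,\\ \epsilon/(1-\eta),&c\notin Y_i.\end{cases}$$
If membership of $c$ is Bernoulli$(\eta)$, this ratio has mean $1$ and second moment $1+\chi$.

---

**Algorithm 1** Candidate Label Reconstruction and Sample Separation

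**Input:** the graph, the CLSs, the parameters $K,\theta,\epsilon,\eta$, and a depth $t$.

1. Set $L_{i\to j}(c)=\lambda_i(c)$ for every directed edge and label.
2. Repeat $t$ times, in parallel: $L_{i\to j}(c)\leftarrow\lambda_i(c)\prod_{l\in N_i\setminus\{j\}}\big(1-\theta+\theta L_{l\to i}(c)\big)$.
3. Set $\widehat Y_{i\to j}=\{c:L_{i\to j}(c)>4K^2\}$.
4. Repeat $\lceil\log_2\log_2C\rceil$ times, in parallel: let $\widehat Y_{i\to j}$ be the labels that lie in at least two of the sets $\widehat Y_{l\to i}$, $l\in N_i\setminus\{j\}$.
5. Let $\widehat Y_i$ be the labels that lie in at least two of the sets $\widehat Y_{l\to i}$, $l\in N_i$.
6. If $\widehat Y_i=\{c\}$, call $i$ normal when $c\in Y_i$ and noisy when $c\notin Y_i$. Otherwise call $i$ uncertain.

---

### 4.1 Accumulating Evidence

Steps 1–3 test each label separately. Above the threshold, a depth independent of $C$ suffices to retain the true label while rejecting most others.

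### 4.2 Shortening the Candidate Label Set

A wrong label rarely appears in the sets of two different neighbors. Each vote in Steps 4–5 therefore roughly squares its survival probability, while same-class neighbors keep the true label alive.

### 4.3 Separating the Samples

Step 6 produces the three groups used by Peng et al. (2025). Under the conditions of Theorem 2(b), at most 1% of the samples remain uncertain, and the fraction wrongly called normal or noisy is at most $2K^2/C$.

## 5 Numerical Examples

We ran no training experiments. Table 1 evaluates Eq. (2) at four of the ambiguity and noise levels used by Peng et al. (2025). For fixed $\theta$, the value $\kappa_c$ is the critical number of neighbors as a fraction of the Kesten–Stigum value $1/\theta^2$.

Table 1: Values of the threshold.

| $\eta$ | $\epsilon$ | $\chi$ | $\kappa_c$ |
|---|---|---|---|
| 0.1 | 0.2 | 5.44 | 0.061 |
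| 0.1 | 0.4 | 2.78 | 0.109 |
| 0.5 | 0.2 | 0.36 | 0.406 |
| 0.5 | 0.4 | 0.04 | 0.745 |

## 6 Related Work

### 6.1 Partial Label Learning and Its Noisy Variant

Cour et al. (2011) and Liu & Dietterich (2014) give statistical guarantees for PLL. Lv et al. (2024) study losses that tolerate noisy candidate sets. Shi et al. (2023), Wang et al. (2024) and Peng et al. (2025) design procedures that detect noisy samples. On the computational side, Diakonikolas et al. (2025) prove a statistical query lower bound for linear classifiers trained on partial labels. These works do not determine what a neighbor graph can contribute.

### 6.2 Block Models with Side Information

Zhang et al. (2014) predicted discontinuous transitions in semi-supervised clustering. For two symmetric classes, belief propagation is optimal even without a computational restriction (Yu & Polyanskiy, 2023). For many classes, exhaustive search works below the Kesten–Stigum threshold (Banks et al., 2016; Chin et al., 2025). Theorem 2(c) is a simple instance of that known phenomenon.

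Kanade et al. (2016) show that a few exactly revealed labels help when there are many classes. The constant $1/e$ appears for a single hidden community (Deshpande & Montanari, 2015; Hajek et al., 2018). Theorem 2 gives a curve that joins this constant to the Kesten–Stigum value and is exact at finite mean degree. The fractional moments in its proof come from the theory of polymers on trees (Derrida & Spohn, 1988).

### 6.3 Low-Degree Lower Bounds

Hopkins & Steurer (2017) connected low-degree polynomials with the Kesten–Stigum threshold, and Schramm & Wein (2022) developed the framework for estimation. Sohn & Wein (2025) and Chin et al. (2025) prove that low-degree estimation is trivial below that threshold. Montanari & Wein (2022) match the error of approximate message passing at constant degree. Li (2026) reaches growing degree, and Fu et al. (2026) reach degree $o(n)$.

Our proof uses the dual certificate method of Sohn & Wein (2025). It also uses the idea of Li (2026) to condition on an auxiliary observation calibrated to the fixed point. Here that observation is an infinite random tree. The new steps are a Poisson isometry that sums all tree-shaped terms and a decomposition that controls the cyclic terms. The derivative argument in Lemma 2 is a form of the pinning method of Montanari (2008).

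## 7 Conclusion

On a sparse random neighbor graph, belief propagation gives the best separation and reconstruction available to low-degree rules. With many classes and enough same-class neighbors, Eq. (2) decides whether the candidate sets collapse to single labels or keep a size proportional to the number of classes.

# A Appendix

## A.1 Proof of Theorem 1

We work in the general model and scale $\varphi=\varphi(y_1,Y_1)$ so that $|\varphi|\le1$. For the lower bound, we construct a random variable of small norm that has the same correlation as $\varphi$ with every $f\in\mathcal P_D$.

Fix $K<K_1<K_2$ such that $\Phi$ is differentiable at $K_2$. Since $\Phi$ is monotone, $K_2$ can be arbitrarily close to $K$. The letters $B,B_1,\dots$ denote constants that depend only on the model, $K_1$ and $K_2$.

Give each sample $i$ an auxiliary tree $\tau_i$ with mean offspring $K_2$, root label $y_i$ and root CLS $Y_i$. Given $\mathbf y=(y_i)$ and $\mathbf Y=(Y_i)$, these trees are independent of each other and of $A$. The pairs $(y_i,\tau_i)$ are then i.i.d. Write $\boldsymbol\tau=(\tau_i)$ and $\nu_i=q(\tau_i)$.

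For a set $G$ of edges on $\{1,\dots,n\}$, put $w^G=\prod_{ij\in G}w(y_i,y_j)$ and
$$b_G=\frac{\mathbb E[w^G\varphi\mid\boldsymbol\tau]}{\mathbb E[w^G\mid\boldsymbol\tau]},\qquad U_G=\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}b_{G'},\qquad u_G=\mathbb E[U_G\mid\mathbf y,\mathbf Y].$$
Thus $b_G$ is the mean of $\varphi$ under the distribution proportional to $w^G\prod_i\nu_i(y_i)$. It depends only on the component of vertex 1. Hence $U_G=0$ unless $G$ is empty, or is connected and contains vertex 1.

We first prove four lemmas.

A *forest on* a vertex set $R$ is an acyclic edge set $F$ in which every component contains exactly one vertex of $R$. Orient it away from $R$, and let $g$ be a function of $(\tau_i)_{i\in R}$. For $F'\subseteq F$, attach the tree of each child in $F'$ as an additional subtree of the root of its parent's tree, starting with the deepest edges. Let $g_{F'}$ be the resulting value of $g$, and put
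$$\partial_Fg=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}g_{F'}.$$

**Lemma 1.** *For bounded $g$,*
$$\sum_{F\text{ forest on }R}\Big(\frac{K_2}n\Big)^{|F|}\,\mathbb E\Big[w^F\big(\mathbb E[\partial_Fg\mid\mathbf y,\mathbf Y]\big)^2\,\Big|\,\mathbf y_R,\mathbf Y_R\Big]\le\mathbb E[g^2\mid\mathbf y_R,\mathbf Y_R].$$

*Proof.* We use the Fock space isometry of Last & Penrose (2011). For a Poisson process $\xi$ with intensity $\Lambda$ and a square-integrable function $g(\xi)$, it states that
$$\mathbb E\,g(\xi)^2=\sum_{k\ge0}\frac1{k!}\int\big(\mathbb E\,\nabla_{z_1}\cdots\nabla_{z_k}g(\xi)\big)^2\,\Lambda^{k}(dz),\tag{3}$$
where $\nabla_zg(\xi)=g(\xi+\delta_z)-g(\xi)$.

Condition on $\mathbf y_R,\mathbf Y_R$. Record each child of a root in $R$ by its parent $i$, its label $b$ and its subtree $\tau$. These triples form a Poisson process with intensity $K_2\,\pi(b)\,w(y_i,b)\,\mathbb P(d\tau\mid b)$.

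We prove the inequality for forests of depth at most $d$, by induction on $d$ and for all $R$ and $g$ at once. The case $d=0$ is Jensen's inequality.

For the inductive step, split $F$ into its first generation of edges $F_1$ and the remainder $F_2$. Let $J$ be the set of children in $F_1$, so that $F_2$ is a forest on $J$. Put
$$g_1(\boldsymbol\tau_J)=\mathbb E[\partial_{F_1}g\mid\mathbf y_R,\mathbf Y_R,\boldsymbol\tau_J].$$
Then $\mathbb E[\partial_Fg\mid\mathbf y,\mathbf Y]=\mathbb E[\partial_{F_2}g_1\mid\mathbf y,\mathbf Y]$. Applying the induction hypothesis to $g_1$ bounds the sum by
$$\sum_{F_1}(K_2/n)^{|J|}\,\mathbb E[w^{F_1}g_1^2\mid\mathbf y_R,\mathbf Y_R].$$
There are at most $n^k/k!$ sets $J$ of size $k$. For each of them, the sum over the choices of parents is $n^{-k}$ times the $k$-th integral in (3). The claim follows. ∎

Next consider a path $P$ whose vertices we call $0,\dots,\ell$. For $i<j$, define
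$$T_{ij}=w\,\mathrm{diag}(\nu_{i+1})\,w\cdots\mathrm{diag}(\nu_{j-1})\,w,$$
with $T_{i,i+1}=w$. For a positive matrix $T$, define
$$\Delta(T)=\max_{a,a',b,b'}\log\frac{T(a,b)T(a',b')}{T(a,b')T(a',b)} .$$
Expanding the products gives three facts, for probability vectors $p,p'$:

- The oscillation of $\log(Tp/Tp')$ is at most $\Delta(T)$, and the same holds for $T^\top$.
- Up to an additive constant, $\log\big(T(a,b)/[(T\pi)(a)\,(\pi^\top T)(b)]\big)$ has absolute value at most $\Delta(T)$.
- $\Delta(T_{j\ell})\le\Delta(T_{i\ell})$ for $j\le i<\ell$.

**Lemma 2.** *For every $\ell\ge1$, we have $\delta_\ell:=\mathbb E[w^P\Delta(T_{0\ell})^2]\le BK_2^{-\ell}$.*

*Proof.* Take a tree with mean offspring $K_2$. Give each vertex at depth $\ell$ an extra $\mathrm{Poisson}(h)$ children, whose subtrees have mean offspring $K_2$. The result can be obtained by thinning a tree with mean offspring $K_2+h$. If $q$ and $q^h$ are the root posteriors before and after the addition, orthogonality of martingale increments gives
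$$\Phi(K_2+h)-\Phi(K_2)\ge\mathbb E\|q^h-q\|^2.$$

Keep only the event that exactly one child is added, divide by $h$, and let $h\downarrow0$. Writing $q^{+v}$ for the posterior after adding a child at $v$, we get
$$\Phi'(K_2)\ \ge\ \mathbb E\sum_{v\text{ at depth }\ell}\|q^{+v}-q\|^2\ =\ K_2^\ell\,\mathbb E\big[w^P\|q^{+\ell}-q\|^2\big].\tag{4}$$
The equality is the Mecke formula for Poisson processes, applied $\ell$ times. In the last expression, the tree consists of $P$ with $\tau_0,\dots,\tau_\ell$ attached.

Restrict to the event that $\tau_0$ and $\tau_\ell$ are single vertices with CLS $Y_*$. Its probability, given all labels and the other trees, is bounded below by a positive constant. On this event, $\nu_0=\nu_\ell=\nu_*$ for a fixed positive vector $\nu_*$. The joint posterior of the endpoint labels is then
$$Q(a,b)\propto\nu_*(a)\,T_{0\ell}(a,b)\,\nu_*(b).$$
The entries of $T_{0\ell}$ are within a factor $(w_{\max}/w_{\min})^2$ of each other. Hence the entries of $Q$ are bounded below, uniformly in $\ell$. If $Q_0,Q_1$ are its marginals, the Lipschitz property of the logarithm gives
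$$\Delta(T_{0\ell})=\Delta(Q)\le B_1\|Q-Q_0Q_1^\top\|_F.$$

The added child, with subtree $\tau'$, sends the message $\mu=w\,q(\tau')$. Its entries lie in $[w_{\min},w_{\max}]$, and
$$q^{+\ell}-q=\frac{(Q-Q_0Q_1^\top)\mu}{Q_1^\top\mu}.$$
Given $y_\ell$, the law of $\tau'$ has density $\mu(y_\ell)\ge w_{\min}$ with respect to its unconditional law. Under the unconditional law, for every $z\in\mathbb R^C$,
$$\mathbb E\langle z,\mu\rangle^2\ \ge\ \mathbb E\big\langle wz,\mathbb P(y=\cdot\mid Y)\big\rangle^2\ \ge\ \|z\|^2/B_2 .$$
The first step is Jensen's inequality. The second holds because $w$ is invertible and $W$ has independent rows.

Applying this to each row of $Q-Q_0Q_1^\top$ shows that the last expectation in (4) is at least $\delta_\ell/B_3$. ∎

A *core* is a nonempty connected graph $H$ that contains vertex 1 and in which every other vertex has degree at least two. Put $s=|H|-|V(H)|+1$, so $s\ge1$.

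The *branch vertices* of $H$ are vertex 1 and the vertices of degree at least three. They split $H$ into *chains*: paths or cycles whose endpoints are branch vertices and whose interior vertices are not. Since $\sum_i(\deg i-2)=2s-2$, there are $v\le2s$ branch vertices and $m=v+s-1\le3s-1$ chains.

**Lemma 3.** *If the chains of a core $H$ have lengths $\ell_1,\dots,\ell_m$, then*
$$\mathbb E[w^HU_H^2]\le(6s)^{12s}\prod_{e=1}^m B_4\,\ell_e^4\,K_2^{-\ell_e}.$$

*Proof.* Fix $\boldsymbol\tau$. For $G\subseteq H$, sum out the interior labels of all chains. Then $b_G$ is a mean over the labels of the branch vertices, with weights $\nu_i$ and one positive factor for each chain.

Consider one chain, with vertices $0,\dots,\ell$, where edge $i$ joins $i-1$ to $i$. The two endpoints may coincide. If all its edges are present, its factor is $T_{0\ell}(a,b)$. If its first and last missing edges are $i\le j$, its factor is proportional to $\psi_i(a)\psi'_j(b)$, where
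$$\psi_i=T_{0i}\pi,\qquad \psi'_j=\pi^\top T_{j-1,\ell}.$$
Here we used $w\pi=\mathbf 1$.

With the other chains fixed, write $g_*$ and $g_{i,j}$ for the corresponding values of $b_G$. In the alternating sum over this chain, the terms with $j\ge i+2$ cancel, because the edges between $i$ and $j$ have no effect. What remains is
$$g_*-\sum_{i=1}^{\ell}g_{i,i}+\sum_{i=1}^{\ell-1}g_{i,i+1}
=(g_*-g_{\ell,1})+\sum_{1\le j\le i<\ell}\big(g_{i+1,j}-g_{i,j}-g_{i+1,j+1}+g_{i,j+1}\big).\tag{5}$$
The identity follows by telescoping first in $j$ and then in $i$.

Regard $b_G$ as a function of the sum of the logarithms of the chain factors. Additive constants in this argument have no effect. The first term on the right of (5) is a first difference in a direction of sup norm at most $\Delta(T_{0\ell})$. For the other terms, note that
$$\psi_{i+1}=T_{0i}\nu_i,\qquad \psi'_j=\nu_j^\top T_{j\ell},\qquad \psi'_{j+1}=\pi^\top T_{j\ell}.$$
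So each of them is a mixed second difference in directions of sup norms at most $\Delta(T_{0i})$ and $\Delta(T_{j\ell})\le\Delta(T_{i\ell})$.

Applying (5) to every chain writes $U_H$ as a sum of mixed differences of orders $k\le2m$. A mixed derivative in directions $f_1,\dots,f_k$ is the joint cumulant of $\varphi,f_1,\dots,f_k$. By the moment formula for cumulants, its absolute value is at most $(k+1)^{k+1}\prod_j\|f_j\|_\infty$. Integrating over $[0,1]^k$ gives the same bound for the mixed difference. Therefore
$$|U_H|\le(6s)^{6s}\prod_eX_e,\qquad X_e=\Delta(T_{0\ell})+\ell\sum_{i=1}^{\ell-1}\Delta(T_{0i})\,\Delta(T_{i\ell}),$$
where $\ell=\ell_e$ and the matrices are those of chain $e$.

The variable $X_e$ depends only on the interior vertices of chain $e$. After bounding the weights of the end edges of every chain by $w_{\max}$, the expectation factorizes over chains. For the $i$-th product in $X_e$, also bound the weights of the two edges at vertex $i$ by $w_{\max}$. The weighted second moment of that product is then at most $w_{\max}^4\delta_i\delta_{\ell-i}$. Cauchy–Schwarz and Lemma 2 bound the contribution of the chain by $B_4\ell^4K_2^{-\ell}$. ∎

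The last lemma is the truncation argument of Wein (2022). The *$t$-neighborhood* of vertex 1 consists of the edges with an endpoint at distance less than $t$ from it.

**Lemma 4.** *Fix $t$. If $|g|\le1$ and $g$ depends only on $\mathbf Y$ and the $t$-neighborhood, then $g$ is within $o(1)$ of $\mathcal P_D$ in $L^2$.*

*Proof.* Write $A^G=\prod_{e\in G}A_e$. Möbius inversion gives $g=\sum_G\hat g(G)A^G$ with $|\hat g(G)|\le2^{|G|}$. The coefficient vanishes unless $G$ equals its own $t$-neighborhood.

If the $t$-neighborhood in $A$ has $N$ edges, truncation at degree $D$ has error at most $3^N\mathbb 1[N>D]$. The variable $N$ is stochastically dominated by the size of the first $t$ generations of a branching process with $\mathrm{Binomial}(n,Kw_{\max}/n)$ offspring. Each of its exponential moments is therefore bounded uniformly in $n$. Since $D\to\infty$, the error tends to zero in $L^2$. ∎

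*Proof of Theorem 1.* The upper bound follows by applying Lemma 4 to $\sum_cq_1^t(c)\varphi(c,Y_1)$ and then letting $t\to\infty$.

For the lower bound, define
$$Z=\sum_{|G|\le D}u_G\prod_{e\in G}\frac{A_e-p_e}{1-p_e}.$$
For $|G|\le D$, independence of the edges and Möbius inversion give
$$\mathbb E[ZA^G\mid\mathbf y,\mathbf Y]=\Big(\frac Kn\Big)^{|G|}w^G\sum_{G'\subseteq G}u_{G'}=\Big(\frac Kn\Big)^{|G|}w^G\,\mathbb E[b_G\mid\mathbf y,\mathbf Y].$$
Since $\mathbf Y$ is a function of $\boldsymbol\tau$, the definition of $b_G$ gives $\mathbb E[w^Gb_G\mid\mathbf Y]=\mathbb E[w^G\varphi\mid\mathbf Y]$. Hence $\mathbb E[Zf]=\mathbb E[\varphi f]$ for all $f\in\mathcal P_D$, and
$$\mathbb E(\varphi-f)^2=\mathbb E\varphi^2-2\,\mathbb E[Zf]+\mathbb Ef^2\ \ge\ \mathbb E\varphi^2-\mathbb EZ^2.\tag{6}$$

The terms of $Z$ are orthogonal. So for large $n$,
$$\mathbb EZ^2\le\sum_{|G|\le D}(K_1/n)^{|G|}\,\mathbb E[w^Gu_G^2].$$
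In each contributing $G$, repeatedly delete leaves other than vertex 1. This writes $G$ uniquely as $H\cup F$, where $H$ is a core or is empty, and $F$ is a forest on $V(H)\cup\{1\}$. By the recursion (1) for tree posteriors, summing out a hanging tree is the same as attaching it to the auxiliary tree of its root. Thus $U_G=\partial_FU_H$, and Lemma 1 yields
$$\mathbb EZ^2\le\mathbb Eb_\varnothing^2+\sum_{\text{cores }H,\ |H|\le D}(K_1/n)^{|H|}\,\mathbb E[w^HU_H^2].\tag{7}$$

To sum over cores, fix $s$ and $v$, and count as follows.

- There are at most $n^{v-1}/(v-1)!$ sets of branch vertices.
- An ordered list of $m$ chains has at most $v^{2m}$ choices of endpoints.
- Given the lengths, there are at most $n^{\sum_e(\ell_e-1)}$ choices of interior vertices.
- Each core arises from at least $m!$ ordered lists.

Together with the factor $n^{-|H|}$, the powers of $n$ combine to $n^{v-1-m}=n^{-s}$. Also,
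$$\frac{v^{2m}}{m!\,(v-1)!}\le e^{2v}v^s,\qquad \sum_{\ell\ge1}\ell^4(K_1/K_2)^\ell<\infty.$$
Since $v\le2s$ and $m<3s$, Lemma 3 bounds the sum over cores in (7) by
$$\sum_{s=1}^{D}\big(B_5\,s^{13}/n\big)^s=o(1).$$
Finally, $\mathbb E\varphi^2-\mathbb Eb_\varnothing^2=\mathcal R_{K_2}(\varphi)$. Substitute into (6) and let $K_2\downarrow K$. ∎

## A.2 Proof of Corollary 1

Let $x$ be the one-hot vector of $y_1$, and let $\Pi$ be the coordinatewise $L^2$ projection onto $\mathcal P_D$. Theorem 1 and continuity give $\mathbb E\|x-\Pi x\|^2\to1-\Phi(K)$. The error of $q_1^t$ tends to the same value as $n\to\infty$ and then $t\to\infty$. By Lemma 4 and the Pythagorean theorem,
$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb E\|\Pi x-q_1^t\|^2=0.$$

For a low-degree rule $\hat a$, the vector $z=(\mathcal L(\hat a,c,Y_1))_c$ is bounded, and its coordinates are within $o(1)$ of $\mathcal P_D$. Its risk is therefore $\mathbb E\langle x,z\rangle=\mathbb E\langle\Pi x,z\rangle+o(1)$. Replacing $\Pi x$ by $q_1^t$ and minimizing pointwise gives the lower bound.

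The minimizing rule for $q_1^t$ is local, so it is a low-degree rule by Lemma 4. Its risk approaches the stated value, and letting $t$ grow slowly enough with $n$ attains it. ∎

## A.3 Proof of Theorem 2(a)

Write $\langle a\rangle$ for the average of the entries of $a\in\mathbb R^C$.

**Lemma 5.** *Let $a\ge0$ and $\mu>0$ satisfy $\langle a\rangle=\langle\mu\rangle=1$. For a uniform permutation $\sigma$, put $S=\sum_ca_c\mu_{\sigma(c)}$. Then*
$$\mathbb E\Big[\frac1S\sum_ca_c^2\mu_{\sigma(c)}^2\Big]\le\langle a^2\rangle\langle\mu^2\rangle.$$

*Proof.* Put $r_c=\mathbb E[\mu_{\sigma(c)}^2/S]$. Let $S'$ be the value of $S$ after swapping $\sigma(c)$ and $\sigma(c')$. Then
$$r_c-r_{c'}=\tfrac12\,\mathbb E\big[(\mu_{\sigma(c)}^2-\mu_{\sigma(c')}^2)(1/S-1/S')\big],$$
and $S-S'=(a_c-a_{c'})(\mu_{\sigma(c)}-\mu_{\sigma(c')})$. So $r$ and $a$ are oppositely ordered. Chebyshev's sum inequality with weights $a_c/C$ gives $\sum_ca_c^2r_c\le\langle a^2\rangle\sum_ca_cr_c$.

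Now put $r'_c=\mathbb E[a_{\sigma^{-1}(c)}/S]$. The same swap shows that $r'$ and $\mu$ are oppositely ordered. Hence
$$\sum_ca_cr_c=\sum_c\mu_c^2r'_c\le\langle\mu^2\rangle\sum_c\mu_cr'_c=\langle\mu^2\rangle.\qquad∎$$

Let $M_t=C\,\mathbb E\|q^t\|^2$, where $q^t$ is the root posterior given the tree to depth $t$.

**Depth zero.** We have $M_0=\mathbb E[\langle\lambda^2\rangle/\langle\lambda\rangle]$, where all memberships are independent Bernoulli$(\eta)$ and $0/0=0$. Let $\lambda_-<\lambda_+$ be the two values of $\lambda$. If $\lambda_->0$, the ratio equals $\lambda_-+\lambda_+-\lambda_-\lambda_+/\langle\lambda\rangle$, and Jensen's inequality gives $M_0\le1+\chi$. If $\lambda_-=0$, the ratio is at most $\lambda_+=1+\chi$.

**The recursion.** Condition on the number of children of the root and reveal them one at a time. Let $a/C$ be the current posterior and $\mu=wq^t$ the next message. Their joint law has density $\langle a\mu\rangle$ with respect to the product of their marginal laws, and $\mu$ is exchangeable. By Lemma 5, each child multiplies $C\,\mathbb E\|q\|^2$ by at most
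$$\mathbb E\langle\mu^2\rangle=1+\theta^2(M_t-1).$$
Averaging over the Poisson number of children gives
$$M_{t+1}\le(1+\chi)\,e^{\kappa(M_t-1)}.$$
By (2) and induction, $M_t\le1/\kappa_c$ whenever $\kappa\le\kappa_c$. In particular, $\Phi(K')\le1/(\kappa_cC)$ for $K'=\kappa_c/\theta^2>K$.

**Reconstruction.** Theorem 1 gives $\mathbb E\|\Pi x\|^2\le\Phi(K')+o(1)$. By Cauchy–Schwarz,
$$1-\epsilon'=\mathbb E\langle\Pi x,\mathbf 1_{\widehat Y}\rangle+o(1)\le\sqrt{\alpha'/(\kappa_cC)}+o(1).$$

**Separation.** In the tree with mean offspring $K'$, let $p$ be the root posterior given everything except the root's CLS. Then $\mathbb Ep_y=\mathbb E\|p\|^2\le1/(\kappa_cC)$. The posterior probability that the root is noisy equals
$$\sum_{c\notin Y}p_c\lambda(c)\Big/\sum_cp_c\lambda(c).$$
Given $p$ and $y$, the memberships of the labels $c\ne y$ are independent Bernoulli$(\eta)$. By Chebyshev's inequality, the numerator tends to $\epsilon$ and the denominator to $1$ in probability as $C\to\infty$. Hence $\mathcal R_{K'}(\mathbb 1[y\notin Y])\to\epsilon(1-\epsilon)$, and Theorem 1 completes the proof. ∎

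## A.4 Proof of Theorem 2(b)

Put $k=K\theta$. We study one label through two laws on $\mathrm{Poisson}(K)$ trees with binary marks.

- Under $P_0$, the marks are independent Bernoulli$(\eta)$.
- Under $P_1$, the root is active, and each child of an active vertex is active with probability $\theta$. All other vertices are inactive. Active vertices have Bernoulli$(1-\epsilon)$ marks, and inactive vertices have Bernoulli$(\eta)$ marks.

The likelihood ratios at successive depths satisfy
$$L_0=\lambda,\qquad L_{t+1}=\lambda\prod_i\big(1-\theta+\theta L_t^{(i)}\big),\tag{8}$$
where $i$ ranges over the children of the root. This is Step 2 of Algorithm 1.

By martingale convergence, $L_t$ has a limit $L$ almost surely under both laws, and $L$ satisfies the same recursion. Under $P_1$, it lies in $(0,\infty]$. If it is $P_1$-almost surely finite, it is the density $dP_1/dP_0$.

**Lemma 6.** *If $\kappa>\kappa_c$ and $k(1-\epsilon)\ge e^2$, then $P_1(L=\infty)>0.999$.*

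*Proof.* Suppose first that $P_1(L=\infty)=0$. We derive a contradiction in three steps.

*Step 1: moments at the threshold.* Put $\theta_c=\kappa_c/k<\theta$ and $K_c=k/\theta_c>K$. Let $\widetilde L_t$ be the likelihood ratio for these parameters, and take its moments under the null law. By (8),
$$\mathbb E\widetilde L_{t+1}^2=(1+\chi)\exp\big(\kappa_c(\mathbb E\widetilde L_t^2-1)\big).$$
By (2), for every $x$,
$$(1+\chi)\,e^{\kappa_c(x-1)}=e^{\kappa_cx-1}/\kappa_c\ \ge\ x,\tag{9}$$
with equality only at $x=1/\kappa_c$. So $\mathbb E\widetilde L_t^2\uparrow1/\kappa_c$, and $\widetilde L_t$ converges in $L^2$ to the density $\widetilde L$.

Put $z_t=K_c\theta_c^3\,\mathbb E\widetilde L_t^3$. Taking third moments in (8) gives $z_0\le\gamma$ and $z_{t+1}\le\gamma e^{z_t}$, where
$$\gamma=\frac{\kappa_c^2}{k}\,e^{3(1-\kappa_c)}\,\mathbb E\lambda^3=\frac{e^{1-\kappa_c}}{k}\cdot\frac{\mathbb E\lambda^3}{(1+\chi)^2}\le\frac{e}{k(1-\epsilon)}\le\frac1e .$$
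Here we used $\mathbb E\lambda^3\le(1+\chi)(1-\epsilon)/\eta$ and $1+\chi\ge(1-\epsilon)^2/\eta$. Hence $z_t\le1$ for all $t$.

The function $r\mapsto k\theta_c^r\,\mathbb E\widetilde L^{1+r}$ is log-convex. It equals $1$ at $r=1$ and is at most $1$ at $r=2$. It is therefore at least $1$ on $[0,1]$.

*Step 2: comparison.* Give every vertex of the original tree an additional $\mathrm{Poisson}(K_c-K)$ children. Let each be the root of an independent null tree with mean offspring $K_c$. This maps $P_0,P_1$ to the two laws of Step 1. By Jensen's inequality,
$$\mathbb E_1L^r=\mathbb E_0L^{1+r}\ge\mathbb E\widetilde L^{1+r}.$$
Since $\theta>\theta_c$ and $k>1$, it follows that
$$k\,\mathbb E_1(\theta L)^r>1\qquad\text{for all }r\in[0,1].\tag{10}$$

*Step 3: (10) forces a finite second moment.* Let $\mathcal G_M$ be the event that $1/M\le L\le M$ and the root has at most $M$ children. By monotone convergence and compactness of $[0,1]$, there are $M$ and $\zeta,\rho>0$ such that
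$$k\,\mathbb E_1\big[(\theta L)^re^{-\zeta\log^2(\theta L)};\ \mathcal G_M\big]\ge1+\rho\qquad\text{for all }r\in[0,1].$$

Put $g(x)=(x^{-\zeta}+1/N)^{-1/\zeta}$. This function is bounded and increasing, and $g(x)\uparrow x$ as $N\to\infty$. The function $u\mapsto\log g(e^u)$ has slope in $[0,1]$ and second derivative of absolute value at most $\zeta$. Taylor's theorem therefore gives
$$k\,\mathbb E_1[g(\theta Lx);\ \mathcal G_M]\ge(1+\rho)\,g(x)\qquad\text{for all }x>0.\tag{11}$$

Call an active child $i$ of the root *dominant* if $L^{(i)}>x_0$ and the tree with the subtree of $i$ removed belongs to $\mathcal G_M$. Write $L^{(-i)}$ for the likelihood ratio of that smaller tree.

Choose $x_0$ so that $\lambda(1-\theta)^M\theta x_0>M$ for every positive value of $\lambda$. Then there is at most one dominant child, since a second would force $L^{(-i)}>M$. Also $L\ge\theta L^{(i)}L^{(-i)}$ by (8). The active children form a Poisson process of total intensity $k$, so the Mecke formula and (11) give
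$$\mathbb E_1g(L)\ \ge\ \mathbb E_1\sum_{i\text{ dominant}}g\big(\theta L^{(i)}L^{(-i)}\big)\ \ge\ (1+\rho)\,\mathbb E_1[g(L);\ L>x_0].$$
Thus $\rho\,\mathbb E_1[g(L);L>x_0]\le x_0$. Letting $N\to\infty$ shows that $\mathbb E_0L^2=\mathbb E_1L<\infty$.

By (8), the number $x=\mathbb E_0L^2$ solves $x=(1+\chi)e^{\kappa(x-1)}$, and $x>1$. This contradicts (9), because $\kappa>\kappa_c$.

Hence $a=P_1(L=\infty)>0$. If an active child of the root has infinite likelihood ratio, so does the root. Therefore $a\ge1-e^{-ka}$, which for $k\ge e^2$ forces $a>0.999$. ∎

We now return to the $C$-class tree. Let $a_j$ be the probability that the root's set after $j$ votes contains its true label. Let $b_j$ be the probability that it contains a given wrong label.

**Before voting.** By Lemma 6, we can fix $t$ with $P_1(L_t>4K^2)>0.995$. Markov's inequality gives $P_0(L_t>4K^2)\le1/(4K^2)$.

Fix a label $c$, and mark each vertex according to whether its CLS contains $c$. The probability that a non-copying vertex within depth $t$ draws the label $c$ tends to zero as $C\to\infty$. So the law of the marks to depth $t$ converges in total variation to $P_1$ if the root has label $c$, and to $P_0$ otherwise. For large $C$,
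$$a_0\ge0.99,\qquad \beta_0\le\frac1{2K^2},\qquad\text{where }\beta_j=b_j+\frac1C .$$

**The true label.** The number of copying children whose set contains the root's label is $\mathrm{Poisson}(ka_j)$. If $a_j\ge0.99$, then
$$a_{j+1}\ge1-(1+ka_j)e^{-ka_j}>0.994.$$

**A wrong label.** The number of children whose set contains a given wrong label is Poisson with mean at most $K\beta_j$. Hence
$$b_{j+1}\le K^2\beta_j^2/2,\qquad \beta_{j+1}\le\max\{K^2\beta_j^2,\ 2/C\}.$$
For $C\ge2K^2$, induction gives $\beta_j\le\max\{2^{-2^j}/K^2,\ 2/C\}$. So $\beta_j\le2/C$ at $j=\lceil\log_2\log_2C\rceil$, and the final vote gives $b_{j+1}\le2K^2/C^2$.

The expected number of wrong labels in the output is thus at most $2K^2/C$. The output equals $\{y\}$ with probability at least $0.994-2K^2/C$, which exceeds $0.99$ for large $C$. For fixed $C$, the algorithm reads a neighborhood of bounded radius, so both conclusions pass to the graph as $n\to\infty$. ∎

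## A.5 Proof of Theorem 2(c)

We use a standard first-moment fact about random graphs. For each $d$, there is $x_0(d)\in(0,1)$ such that, with high probability, every set of $u\le x_0(d)N$ vertices of $G(N,d/N)$ spans at most $3u/2$ edges.

Put $k=K\theta$ and $x=x_0(2k)$, and take $C>\max\{K/k,\ 2/x_0(K)\}$. All statements below hold with high probability.

Among partitions into $C$ parts of size $n/C\pm n^{2/3}$, choose one with the most edges inside parts. Comparison with the true partition shows that it has at least $(k/2-o(1))n\ge3.6n$ such edges.

A *cell* is the intersection of a part with a class. Call it *large* if it contains more than a fraction $x$ of that class. Two kinds of edges inside parts are limited by the fact above.

- The edges between different classes are dominated by $G(n,K/n)$, so at most $1.5n$ of them lie inside parts.
- Each class spans a random graph of mean degree at most $2k$, so at most $1.5n$ edges lie inside cells that are not large.

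The large cells therefore contain at least $0.6n$ edges. Each class spans at most $kn/C$ edges, so there are at least $0.6C/k$ large cells. A part contains at most $2/x$ of them. Hence at least $0.3xC/k$ parts contain a large cell.

Assign to each part the label that occurs most often in its CLSs. The partition is independent of the CLSs given the labels. So the frequency of $c$ in a part is $\eta+(1-\epsilon-\eta)f_c+o(1)$, where $f_c$ is the share of class $c$ in that part. The assigned label thus has the largest share, up to $o(1)$. The accuracy is at least $0.3x^2/k-o(1)$, and this constant does not depend on $C$. ∎

## A.6 Limitation

The block model idealizes a nearest-neighbor graph and ignores its geometry. The lower bounds concern low-degree polynomials and rules, so they do not exclude every polynomial-time algorithm. The exponent $1/13$ has not been optimized. Theorem 1 leaves a gap at the countably many values of $K$ where the tree risk may jump. Finally, Theorem 2(a) holds for all values of $K\theta$, but we prove that its threshold is sharp only when $K\theta(1-\epsilon)\ge e^2$.
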